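\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\XX{\mathbb X}\def\BB{\mathbb B}\def\TT{\mathbb T}\def\MM{\mathbb M}
\def\RR{\mathbb R}\def\CC{\mathbb C}\def\ZZ{\mathbb Z}
\def\D{\mathcal D}\def\E{\mathcal E}\def\N{\mathcal N}
\def\ls{\lesssim}\def\gs{\gtrsim}\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{The resolution limit for detectable measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

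\begin{document}
\maketitle

\begin{abstract}
In the signal separation view of classification of Mhaskar and O'Dowd, the data measure is detectable: small balls centered on its support have mass comparable to $r^\alpha$. Kernels of degree $n$ locate the support to within the Rayleigh length $1/n$. We ask whether this limit belongs to the measures or to the kernels. For $\alpha\ge1$ it cannot be improved in general. For $0<\alpha<1$, we show that an eigenvalue test on the same moments attains the accuracy $n^{-1-\theta}$, $\theta>0$, on every compact metric space. On the circle we determine the true limit up to constants, for each such measure, at each point of its support, with or without noise. For exact data, it is the radius of the arc whose equilibrium measure is $1/n$. The rate $n^{-1/\alpha}$ suggested by counting parameters is attained by some measure if and only if $\alpha<1/2$.
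\end{abstract}

\section{Introduction}

A basic problem in signal processing is to locate the support of an \textbf{unknown} measure $\mu$ from its Fourier coefficients of order at most $n$. The customary unit of accuracy is the Rayleigh length $1/n$. For finitely many point masses, much is known about when one can do better, and how small the noise must be.

Mhaskar and O'Dowd \cite{MO} carry this problem over to classification. In place of point masses they consider \emph{detectable} measures on a compact metric space, for which $\mu(\BB(x,r))\sim r^\alpha$ at every point $x$ of the support $\XX$. By thresholding a localized trigonometric kernel, they recover $\XX$ to within $O(1/n)$, and separate classes at distance $\eta$ once $n\gs1/\eta$. The exponent $\alpha$ governs their sample size, but not the order of the degree. Yet at the scale $\eta$ the support has only about $\eta^{-\alpha}$ pieces. This raises the following question.
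\begin{quote}
\emph{Is the Rayleigh limit a property of detectable measures, or only of the kernel? If the latter, what is the true limit?}
\end{quote}

The answer changes at $\alpha=1$. Below this value, the limit on the circle is set by the \textbf{equilibrium measure} $\omega$ of the support, which can be singular with respect to $\mu$. Suppose that each coefficient is known to within $\eps$, and let $L=\min\{n,\log(n^{-\alpha}/\eps)\}$. We prove that the resolution near $x\in\XX$ is comparable to the radius $\delta(x)$ given by
$$
\omega\big(\BB(x,\delta(x))\big)=\frac1L\,\omega\big(\BB(x,L/n)\big).
$$
In words, the data let us divide a window of $L$ Rayleigh lengths into about $L$ cells, and these cells have comparable equilibrium measure. The main tool is a kernel that is localized on $\XX$ but is allowed to be very large in the gaps of $\XX$.

The contributions of this paper are as follows.
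\begin{itemize}
\item For $0<\alpha<1$, we beat the Rayleigh limit by a power of $n$ on every compact metric space. This range of $\alpha$ cannot be enlarged to include any $\alpha\geq1$.
\item On the circle, we prove matching upper and lower bounds for each individual measure, locally, and for all noise levels $0\le\eps\le cn^{-\alpha}$.
\item We show that a single eigenvalue test attains the limit. The test uses neither $\alpha$ nor $\omega$.
\item We find a second threshold, at $\alpha=1/2$, for the attainability of the rate $n^{-1/\alpha}$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:rayleigh} gives two examples where the Rayleigh limit does hold. Definitions are in Section~\ref{sec:background}, the theorems in Section~\ref{sec:main}, and the matrix form of the test in Section~\ref{sec:alg}. All proofs are in Section~\ref{sec:proofs}.

\section{Related works}\label{sec:related}

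The closest work is \cite{MO}, which builds on that of Cloninger and Mhaskar \cite{CM}. Our results differ from \cite[Theorem~5.1]{MO} in three ways.
\begin{enumerate}
\item The kernel depends on the data, an idea familiar from Capon's spectral estimator \cite{Capon}.
\item For $0<\alpha<1$, the degree needed for accuracy $\eta$ drops from $\eta^{-1}$ to $\eta^{-1/(1+\theta)}$, with the same order of sample size.
\item On the circle, we give a lower bound that applies to every method.
\end{enumerate}

\noindent\textbf{Super-resolution:}
For point sources with boundedly many points per Rayleigh length, noise is amplified by a power of the super-resolution factor \cite{Donoho,MC,BGY}. The measures studied here have no isolated support points, so those results do not apply. General measures are treated in \cite{Mh,CHKW}, with errors measured in weak norms at the scale $1/n$. Benedetto and Li \cite{BL} discuss the recovery of singular continuous measures by minimal extrapolation. We know of no earlier rate below $1/n$ for the support of a general detectable measure of positive dimension.

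\medskip\noindent\textbf{Moment matrices:}
Our test is the Rayleigh--Ritz method with a correction for noise. Its use for bounding supports, and its application to push-forward measures, appear in the work of Lasserre \cite{La1,La2}. The rate proved for the latter by Laurent and Slot \cite{LS}, on sets with interior, corresponds to a distance of $(\log n)/n$. What is new here is the analysis of the test.

\medskip\noindent\textbf{Polynomials on Cantor sets:}
Arcs of equilibrium measure $1/n$ are the classical local scale for polynomial inequalities on an interval \cite{MT}. On uniformly perfect sets, the corresponding level set of the Green function is used by Andrievskii \cite{An} for Chebyshev polynomials, and by Pinasco and Venuti \cite{PV} for norming sets. Eichinger, Kheifets, Luki\'c and Yuditskii \cite{EKLY} obtain this scale for the zeros of orthogonal polynomials at a fixed point of a quadratic Julia set. We need estimates that are uniform over all points of an arbitrary Ahlfors regular set, and that also control the polynomial off the set. Our construction uses H\"ormander's $\bar\partial$ estimate \cite{Ho} and a fast decreasing polynomial in the sense of \cite{IT}. Damping by a multiplier whose existence comes from porosity is an idea used by Bourgain and Dyatlov \cite{BD}.

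\medskip\noindent\textbf{Harmonic measure:}
The threshold $1/2$ is inherited from theorems of Tolsa \cite{To}, of David, Jeznach and Julia \cite{DJJ}, and of Cai, Jeznach and Tolsa \cite{CJT}. These are used only for parts (b) and (c) of Theorem~\ref{thm:rates}.

\section{The Rayleigh limit}\label{sec:rayleigh}

Let $\TT=\RR/(2\pi\ZZ)$, with distance $|x-y|$, and let $\hat\mu(k)=\int e^{-ikt}\,d\mu(t)$. In our first example the limit is imposed by the measures. In the second it is imposed by the kernel.

\begin{example}\label{ex:one}
Let $d\mu=dt/(2\pi)$, and let $\nu$ be the uniform probability measure on $\{t:\cos((n+1)t)\ge0\}$. Both are detectable with $\alpha=1$ and absolute constants. Since $\nu$ has period $2\pi/(n+1)$, we have $\hat\nu(k)=\hat\mu(k)$ for $|k|\le n$. The support of $\mu$ is connected, while that of $\nu$ consists of $n+1$ arcs separated by $\pi/(n+1)$. So no method can guarantee the accuracy $o(1/n)$, even with exact data. For $1<\alpha\le q$, the same follows on $\TT^q$ by taking products with a fixed detectable measure of exponent $\alpha-1$ on $\TT^{q-1}$. \qed
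\end{example}

\begin{example}
On $\TT$, the estimator $F_n$ of \cite{MO} is a nonnegative trigonometric polynomial of degree $<2n$. By Bernstein's inequality, the set $\{F_n\ge\Theta\max F_n\}$ contains an arc of length $(1-\Theta)/n$. If $0<\alpha<1$, every arc of length $r$ contains a point at distance $\gs r$ from $\XX$ (Lemma~\ref{lem:gaps}). Hence the error of this method is $\gs1/n$ for every fixed threshold $\Theta<1$. \qed
\end{example}

\section{Background}\label{sec:background}

Let $(\MM,\rho)$ be a compact metric space of diameter at most $\pi$. We write $\BB(x,r)$ for the closed ball, $\BB(A,r)$ for the closed $r$-neighborhood of a set $A$, and $d_H$ for the Hausdorff distance.

\medskip\noindent\textbf{Constants.}
The letters $c,C$, and the constants implied by $\ls$, $\gs$, $\sim$ and $O(1)$, depend only on the detectability parameters of the measures involved. They may change from line to line.

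\subsection{Measures}

The following is \cite[Definition~4.1]{MO}, with its constants merged into one. The condition is also known as Ahlfors regularity.

\begin{definition}
A Borel probability measure $\mu$ on $\MM$, with support $\XX$, belongs to $\D(\alpha,\kappa)$ if
$$
\mu(\BB(x,r))\le\kappa r^\alpha\quad(x\in\MM,\ r>0),\qquad
\mu(\BB(x,r))\ge\kappa^{-1}r^\alpha\quad(x\in\XX,\ 0<r\le\pi).
$$
\end{definition}

\subsection{Data}

We associate with each $x\in\MM$ a probability measure $\tau_x$ on $\TT$, in one of two ways. Let $y$ have the law $\mu$.
\begin{itemize}
\item \textbf{Radial data.} Here $\tau_x$ is the law of $\pm\rho(x,y)$, with a random sign. Thus $\hat\tau_x(k)=\int\cos(k\rho(x,y))\,d\mu(y)$. The estimator of \cite{MO} is a fixed linear combination of the empirical versions of these moments.
\item \textbf{Fourier data.} Here $\MM=\TT$ and $\tau_x$ is the law of $y-x$. Thus $\hat\tau_x(k)=e^{ikx}\hat\mu(k)$.
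\end{itemize}
In both cases $\tau_x(\BB(0,r))=\mu(\BB(x,r))$. We are given numbers $a_k(x)=\overline{a_{-k}(x)}$ such that
\be\label{eq:data}
|a_k(x)-\hat\tau_x(k)|\le\eps,\qquad|k|\le n.
\ee
We set
$$
L=\min\{n,\log(n^{-\alpha}/\eps)\},\qquad W=L/n.
$$
For exact data, $L=n$ and $W=1$. We always assume that $L\ge L_0$ for a large constant $L_0$. This means that $n$ is large, and that the noise is small compared with the mass $n^{-\alpha}$ of a ball of Rayleigh size.

\subsection{Equilibrium scale}

The equilibrium measure $\omega$ of $\XX\subseteq\TT$ is the probability measure on $\XX$ that minimizes the energy $-\iint\log|\sin((s-t)/2)|\,d\omega(s)d\omega(t)$. It has no atoms. We write $V(x,r)=\omega(\BB(x,r))$.

\begin{definition}\label{def:delta}
For $x\in\XX$, the \textbf{equilibrium scale} $\delta(x)$ is the least $r$ with $V(x,r)=V(x,W)/L$. We put $\Delta=\sup_{x\in\XX}\delta(x)$.
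\end{definition}

\section{Main results}\label{sec:main}

We first define the estimator. For $P(t)=\sum_{j=0}^np_je^{ijt}$, let $\|P\|_2^2=\sum|p_j|^2$ and
$$
H_x^\pm(P)=\sum_{j,k=0}^na_{k-j}(x)\,p_j\overline{p_k}\ \pm\ (n+1)\eps\|P\|_2^2.
$$
For $0<\eta\le\pi$, the \textbf{support estimate} $\E(\eta)$ is the set of $x\in\MM$ for which some $P$ with $p_n=0$ satisfies
\be\label{eq:test}
H_x^+\big((1-e^{it})P\big)<4\sin^2(\eta/2)\,H_x^-(P).
\ee
Our first theorem needs no structure on $\MM$.

\begin{theorem}\label{thm:metric}
Let $0<\alpha<1$ and $\mu\in\D(\alpha,\kappa)$, and use radial data. There are $\theta,C,L_0>0$, depending only on $\alpha$ and $\kappa$, with the following properties.
\begin{enumerate}
\item[\rm(a)] If $L\ge L_0$ and $Cn^{-1}L^{-\theta}\le\eta\le\pi$, then
\be\label{eq:sandwich}
\XX\subseteq\E(\eta)\subseteq\BB(\XX,\eta).
\ee
In particular, exact data give the accuracy $Cn^{-1-\theta}$.
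\item[\rm(b)] Let $x_1,\dots,x_M$ be independent samples from $\mu$. Form $\E(\eta)$ from $a_k(x)=M^{-1}\sum_j\cos(k\rho(x,x_j))$, with $\eps=0$. If $n\ge L_0$, $Cn^{-1-\theta}\le\eta\le1$, $0<p<1$ and $M\ge C\eta^{-\alpha}\log(2/(p\eta))$, then \eqref{eq:sandwich} holds with probability at least $1-p$.
\end{enumerate}
\end{theorem}

\begin{remark}
On the sphere with the geodesic distance, $\cos(k\rho(x,\cdot))$ is a polynomial of degree $k$. On $\TT^q$ with the metric $\rho(x,y)=\arccos\big(q^{-1}\sum_j\cos(x_j-y_j)\big)$, it is a trigonometric polynomial of degree $k$. On these spaces, the radial data are therefore determined by the usual moments of order at most $n$. In particular, Example~\ref{ex:one} shows that Theorem~\ref{thm:metric}(a) fails for every $\alpha\ge1$. \qed
\end{remark}

Our second theorem is the principal one. It identifies the limit on the circle.

\begin{theorem}\label{thm:circle}
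Let $0<\alpha<1$ and $\mu\in\D(\alpha,\kappa)$ on $\TT$, and use Fourier data. There is $\kappa_0=\kappa_0(\alpha,\kappa)$ with the following property. Let $\kappa'\ge\kappa_0$, let $L\ge L_0(\alpha,\kappa,\kappa')$, and let
$$
\N=\{\nu\in\D(\alpha,\kappa'):\ |\hat\nu(k)-\hat\mu(k)|\le\eps\text{ for }|k|\le n\}.
$$
\begin{enumerate}
\item[\rm(a)] Each $x\in\XX$ belongs to $\E(\eta)$ whenever $C\delta(x)\le\eta\le\pi$. The inclusions \eqref{eq:sandwich} hold whenever $C\Delta\le\eta\le\pi$.
\item[\rm(b)] The set of points that the data cannot exclude satisfies
$$
\bigcup_{x\in\XX}\BB(x,\delta(x))\ \subseteq\ \bigcup_{\nu\in\N}\supp\nu\ \subseteq\ \bigcup_{x\in\XX}\BB(x,C\delta(x)).
$$
\item[\rm(c)] For each $x\in\XX$, some $\nu\in\N$ has support $\XX\cup Y$, where $\emptyset\ne Y\subseteq\BB(x,\delta(x))$ and $\dist(Y,\XX)\gs\delta(x)$.
\end{enumerate}
Consequently,
\be\label{eq:modulus}
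\sup_{\nu\in\N}d_H(\supp\nu,\XX)\sim\Delta.
\ee
\end{theorem}

Part (c) says that near any point of the support one can hide an extra class, at separation comparable to $\delta(x)$. The same data are admissible for $\mu$ and for every $\nu\in\N$. Thus any method errs by $\gs\Delta$ on one of these measures, while the test \eqref{eq:test} attains this order for $\mu$.

The last theorem describes the possible sizes of $\Delta$.

\begin{theorem}\label{thm:rates}
In the setting of Theorem~\ref{thm:circle}, the following hold.
\begin{enumerate}
\item[\rm(a)] Every $\mu$ satisfies $n^{-1}L^{1-1/\alpha}\ls\Delta\ls n^{-1}L^{-\theta}$, with $\theta=\theta(\alpha,\kappa)>0$.
\item[\rm(b)] If $0<\alpha<1/2$, there are $\kappa$ and $\mu\in\D(\alpha,\kappa)$ such that $\Delta\sim n^{-1}L^{1-1/\alpha}$ for all admissible $n$ and $\eps$.
\item[\rm(c)] If $1/2\le\alpha<1$, there is $\alpha'=\alpha'(\alpha,\kappa)>\alpha$ such that every $\mu$ satisfies $\Delta\gs n^{-1}L^{1-1/\alpha'}$.
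\end{enumerate}
In particular, with exact data the rate $n^{-1/\alpha}$ is attained by some measure if and only if $\alpha<1/2$.
\end{theorem}

\begin{remark}\label{rem:noise}
Super-resolution of these measures demands high precision. To gain a large factor $F$ over the Rayleigh length, $L\gs F^{1/\theta}$ is sufficient and $L\gs F^{\alpha/(1-\alpha)}$ is necessary. So noise of size $n^{-A}$, $A>\alpha$, permits a gain of a power of $\log n$, and no more. Sampling error is much less harmful than arbitrary noise, because the empirical measure is carried by $\XX$. The gain in Theorem~\ref{thm:metric}(b) is in the degree only, since a sample of that size is already an $\eta$-net of $\XX$. \qed
\end{remark}

\section{The algorithm}\label{sec:alg}

Let $\mathbf T_x=(a_{k-j}(x))_{k,j=0}^n$, and let $\mathbf D$ and $\mathbf J$ be the $(n+1)\times n$ matrices of the maps $P\mapsto(1-e^{it})P$ and $P\mapsto P$. Then $x\in\E(\eta)$ if and only if the Hermitian matrix
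$$
4\sin^2(\eta/2)\,\mathbf J^*\big(\mathbf T_x-(n+1)\eps\mathbf I\big)\mathbf J-\mathbf D^*\big(\mathbf T_x+(n+1)\eps\mathbf I\big)\mathbf D
$$
has a positive eigenvalue. The only inputs are the moments, $\eps$ and $\eta$.

Suppose that \eqref{eq:sandwich} holds, and that $\XX$ is a union of classes $\mathbf S_k$ at mutual distances at least $3\eta$. Then the sets $\E(\eta)\cap\BB(\mathbf S_k,\eta)$ contain the respective classes, partition $\E(\eta)$, and are at least $\eta$ apart. One label from each of them classifies all of $\XX$, as in \cite{MO}. We report no numerical experiments. In an implementation, rounding errors count as noise and are subject to Remark~\ref{rem:noise}.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:potential} collects estimates for the equilibrium measure, and Section~\ref{sec:kernel} constructs the kernel. The upper bounds, the lower bounds and the rates follow in this order.

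\subsection{Gaps and potentials}\label{sec:potential}

We call a closed set $E\subseteq\TT$ \emph{porous at} $x\in E$, with constant $a\in(0,1]$, if for every $0<r\le1$ there is $s\in[r/4,r]$ such that both $x+s$ and $x-s$ are at distance at least $ar$ from $E$. The hypothesis $\alpha<1$ enters through the next lemma.

\begin{lemma}\label{lem:gaps}
Let $0<\alpha<1$, $\mu\in\D(\alpha,\kappa)$ and $x\in\XX$. There is a closed set $E\subseteq\TT$ that contains $\pm\rho(x,y)$ for all $y\in\XX$, is porous at $0$ with constant $a=a(\alpha,\kappa)$, and is the support of a measure in $\D(1,C)$. If $\MM=\TT$, then $\XX$ is porous at $x$ with the same constant.
\end{lemma}

\begin{proof}
Let $D=\{\rho(x,y):y\in\XX\}$ and $r_j=2^{-j}\pi$, $j\ge0$. By comparing measures, a maximal $r_j/N$-separated subset of $\XX\cap\BB(x,r_j)$ has $\ls N^\alpha$ points. So $D\cap[0,r_j]$ is covered by $\ls N^\alpha$ intervals of length $2r_j/N$. Divide $[r_j/2,3r_j/4]$ into $N$ equal parts. Each covering interval meets at most $10$ parts. Hence, for a large $N=N(\alpha,\kappa)$, some part misses $D$. Let $J_j$ be its interior, and let $E=\TT\setminus\bigcup_j(J_j\cup-J_j)$.

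The midpoints of the $J_j$ show that $E$ is porous at $0$, with $a=1/(16N)$. Since $E$ contains the intervals $\pm[3r_j/4,r_j]$, each nonzero $t\in E$ lies in an arc of $E$ of length at least $|t|/6$, and $E\cap\BB(0,r)$ has length $\gs r$. It follows that $E\cap\BB(t,r)$ has length $\gs r$ for all $t\in E$ and $r\le\pi$. Thus normalized length on $E$ belongs to $\D(1,C)$. If $\MM=\TT$, then $\XX-x\subseteq E$.
\end{proof}

Until the end of Section~\ref{sec:kernel}, $E\subseteq\TT$ is the support of a measure $\lambda\in\D(\alpha_1,\kappa_1)$ with $0<\alpha_1\le1$, and $\omega$, $V$, $\delta$ refer to $E$. Constants may also depend on the porosity constant. In the applications, $E$ is either a translate of $\XX$ or the set in Lemma~\ref{lem:gaps}.

We work on the cylinder $\CC/(2\pi\ZZ)$, with distance $|z-z'|$. Let $c_E$ be twice the minimal energy, and let
$$
G(z)=2\int\log|\sin((z-t)/2)|\,d\omega(t)+c_E.
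$$
Then $G(z)=2g(e^{iz})+\im z$, where $g$ is the Green function of the complement of $e^{iE}$ with pole at infinity. We use the following standard facts \cite{Ra}. Since $E$ meets each ball $\BB(x,r)$, $x\in E$, in a set of capacity $\gs r$, it is regular by Wiener's criterion. So $G$ is continuous, vanishes on $E$, and is positive and harmonic elsewhere. Also $G(\bar z)=G(z)$, and
\be\label{eq:poisson}
\frac{G(x+iy)}y=1+\frac1\pi\int_\RR\frac{G(x+t)}{t^2+y^2}\,dt,\qquad y>0.
\ee
As $\lambda$ has energy $\ls1$, we have $|\im z|\le G(z)\le|\im z|+C$. Finally, trigonometric polynomials $T$ of degree at most $m$ satisfy the Bernstein--Walsh inequality
\be\label{eq:BW}
|T(z)|\le e^{mG(z)}\max_E|T|.
\ee

Parts (a)--(c) of the next lemma are of a well-known type. We include the short proofs.

\begin{lemma}\label{lem:green}
There is $\beta\in(0,1]$ such that the following hold for $x\in E$ and $0<r\le R\le\pi$.
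\begin{enumerate}
\item[\rm(a)] $V(x,r)\sim G(x+ir)\sim\max_{|z-x|\le r}G(z)$.
\item[\rm(b)] $r/R\ls V(x,r)/V(x,R)\ls(r/R)^\beta$. In particular, $V(x,r)\gs r$.
\item[\rm(c)] If $|z-x|\le2r$ and $\dist(z,E)\ge br$, then $G(z)\gs_bV(x,r)$.
\item[\rm(d)] If $E$ is porous at $x$, then $V(x,r)/V(x,R)\gs(r/R)^\gamma$ for a constant $\gamma\in(0,1)$.
\end{enumerate}
The lower bounds in {\rm(b)} and {\rm(d)} remain true for $R>\pi$, where $V(x,R)=1$.
\end{lemma}

\begin{proof}
(a) Let $h(r)=G(x+ir)$. By \eqref{eq:poisson}, $h(r)/r$ is nonincreasing. Since $G(x)=0$,
$$
h(r)=\int\log\Big(1+\frac{\sinh^2(r/2)}{\sin^2((x-t)/2)}\Big)d\omega(t)\ge V(x,r)\log2.
$$
Let $r\le1$, and let $g_D$ be the Green function of the disc $D=\{|z-x|<2r\}$. On $D$ we have $G=u-2\int_Dg_D(\cdot,t)\,d\omega(t)$, where $u\ge G\ge0$ is harmonic. Let $\sigma$ be the normalized restriction of $\lambda$ to $\BB(x,r)$. Since $g_D(z,t)\le\log(4r/|z-t|)$ and $\sigma(\BB(t,s))\ls(s/r)^{\alpha_1}$, we have $\int g_D(\cdot,t)\,d\sigma\ls1$. As $\int G\,d\sigma=0$, Harnack's inequality gives
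$$
h(r)\le\max_{|z-x|\le r}G(z)\ls\int u\,d\sigma\ls V(x,2r).
$$
Applying this also with $r/2$, we get $V(x,2r)\ls h(2r)\le4h(r/2)\ls V(x,r)\ls h(r)$. This proves (a) for $r\le1$. For $1<r\le\pi$, all three quantities are $\sim1$.

(b) The lower bound follows from (a) and the monotonicity of $h(r)/r$. Since $\lambda$ is detectable, there is a constant $b>0$ such that some $y\in E$ satisfies $3br<|y-x|\le r/2$. Then
$$
V(x,r)-V(x,br)\ge V(y,br)\gs V(y,2r)\ge V(x,r).
$$
Thus $V(x,br)\le(1-c)V(x,r)$, and iteration gives the upper bound.

(c) We may assume $\im z\ge0$. Move from $z$ vertically to the height $2r$, and then straight to $x+ir$. This path has length $\ls r$ and stays at distance at least $\min(b,1)r$ from $E$. Now use Harnack's inequality and (a).

(d) Let $q(r)=h(r)/r$, let $r\le1$, and take $s$ from the definition of porosity. By (c) and (a), $G(x+t)\gs h(r)$ for $|t-s|\le ar/2$. Keeping only these $t$ in \eqref{eq:poisson}, we find
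$$
q(r/2)-q(r)=\frac1\pi\int_\RR\frac{(3r^2/4)\,G(x+t)}{(t^2+r^2/4)(t^2+r^2)}\,dt\gs q(r).
$$
Hence $h(r/2)\ge2^{-\gamma}h(r)$ for some $\gamma\in(0,1)$. Iterate, and use (b) for radii above $1$.
\end{proof}

Suppose that $E$ is porous at $x$. Parts (b) and (d) give
\be\label{eq:deltasize}
WL^{-1/\beta}\ls\delta(x)\ls WL^{-1/\gamma}=n^{-1}L^{-\theta},\qquad\theta=1/\gamma-1.
\ee
Since $\eps\le n^{-\alpha}e^{-L}$, it follows for $L\ge L_0$ that
\be\label{eq:noise}
\eps Le^{L/2}\le e^{-L/4}\delta(x)^\alpha.
\ee

\begin{lemma}\label{lem:U}
For $x_0\in E$ and $0<R\le\pi$, let
$$
U(z)=\frac1{V(x_0,R)}\int_{\BB(x_0,R)}\log\frac{|2\sin((z-t)/2)|}R\,d\omega(t).
$$
Then $U(z)=\log(1+|z-x_0|/R)+O(1)$ for $|\im z|\le1$.
\end{lemma}

\begin{proof}
In this strip, $|2\sin((z-t)/2)|\sim|z-t|$. This gives the upper bound, and also the lower bound when $|z-x_0|\ge2R$. In the remaining case, let $s\le R/2$. If the set $\{t\in E\cap\BB(x_0,R):|z-t|\le s\}$ contains a point $y$, then its $\omega$-measure is at most
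$$
V(y,2s)\ls(s/R)^\beta V(y,R)\ls(s/R)^\beta V(x_0,R).
$$
Integration against $ds/s$ gives $U(z)\ge-C$.
\end{proof}

\subsection{A kernel adapted to the support}\label{sec:kernel}

In the following proposition, $R$ is the scale at which the kernel is localized on $E$. The window $w$ trades the degree of the kernel against its size off $E$.

\begin{proposition}\label{prop:kernel}
Let $E$ be porous at $x_0$, let $0<R\le w\le\pi$, and let $K\ge K_0:=7+1/\beta$. Put
$$
m=K/V(x_0,R),\qquad\ell=mV(x_0,w).
$$
Let $x\in\TT$ satisfy either $x=x_0$ or $|x-x_0|=\dist(x,E)=R$. Then there is a trigonometric polynomial $P$ of degree $\ls\ell/w$ such that
\begin{align}
&|P(t)|\ge1/4\qquad\text{for }|t-x|\le cRK^{-4/\beta},\label{eq:P1}\\
&|P(y)|\ls K^{3/\beta}e^{-mG(x)}(1+|y-x_0|/R)^{-2}\qquad\text{for }y\in E,\label{eq:P2}\\
&\int_\TT(1+|t-x|/R)^2|P(t)|^2\,dt\le Re^{C\ell}.\label{eq:P3}
\end{align}
If $x\ne x_0$, then $mG(x)\sim K$. None of the constants depends on $K$.
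\end{proposition}

\begin{proof}
The claim about $mG(x)$ follows from Lemma~\ref{lem:green}(a),(c). We rotate so that $x=0$. Note that $\ell\ge K$ and, by Lemma~\ref{lem:green}(b),
\be\label{eq:degrees}
m\ls\ell/w\ls K/R,\qquad(w/R)^\beta\ls\ell.
\ee

\emph{Step 1: a subharmonic weight.}
Let $r=RK^{-1/\beta}/10<1/3$. Then $mr\ls1$, and
\be\label{eq:osc}
|mG(z)-mG(0)|\ls1\qquad\text{for }|z|\le2r.
\ee
Indeed, if $x_0=0$, then $mG(z)\ls mV(0,2r)\ls K(r/R)^\beta\le1$. Otherwise $G$ is positive and harmonic in $|z|<R$, and Harnack's inequality bounds the left side by $CmG(0)r/R\ls1$.

Choose $S\in[5+1/\beta,7+1/\beta)$ so that $N=m-S/2$ is an integer. Since $S\le2K$, the measure
$$
\omega'=2m\omega-\frac S{V(x_0,R)}\,\omega|_{\BB(x_0,R)}
$$
is positive. Its mass is $2N$. With $\zeta=e^{iz}$ and $U$ as in Lemma~\ref{lem:U}, the function
$$
\varphi(\zeta)=mG(z)-SU(z)+N\log|\zeta|=\int\log|\zeta-e^{it}|\,d\omega'(t)+\text{const}
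$$
is therefore subharmonic on $\CC$. For real $y$ and $s\le r$, points of the disc $|\zeta-e^{iy}|\le s$ satisfy $|z-y|\le2s$ and $N|\log|\zeta||\ls1$. In particular, \eqref{eq:osc} and Lemma~\ref{lem:U} give $\varphi\ge mG(0)-C$ on $|\zeta-1|\le r$.

\emph{Step 2: a polynomial.}
We use \cite[Theorem~4.4.2]{Ho}: if $\psi$ is subharmonic on $\CC$ and $\int|u|^2e^{-\psi}<\infty$, then $\bar\partial v=u$ has a solution with
$$
\int|v(\xi)|^2e^{-\psi}(1+|\xi|^2)^{-2}\le\int|u(\xi)|^2e^{-\psi}.
$$
The integrals are with respect to area. Apply this in the variable $\xi=(\zeta-1)/r$, with $\psi=2\varphi$ and $u=\xi^{-1}\bar\partial\chi$. Here $\chi$ is a fixed smooth function, supported in $|\xi|<1$ and equal to $1$ near $0$. The function $f=\chi-\xi v$ is entire. It equals $1$ at $\zeta=1$, because $v$ is holomorphic near $\xi=0$. In the variable $\zeta$,
\be\label{eq:L2}
\int_\CC|f(\zeta)|^2e^{-2\varphi(\zeta)}\big(1+|\zeta-1|^2/r^2\big)^{-3}\ls r^2e^{-2mG(0)}.
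\ee
At infinity, $\varphi-2N\log|\zeta|$ is bounded. So \eqref{eq:L2} forces $f$ to be a polynomial of degree at most $2N+1$. Thus $P_0(z)=e^{-iNz}f(e^{iz})$ is a trigonometric polynomial of degree at most $N+1\le m$, and $P_0(0)=1$.

\emph{Step 3: pointwise bounds.}
Let $y\in E$, $A=1+|y-x_0|/R$ and $s=rA^{-1/\beta}$. Since $\BB(y,R)\subseteq\BB(x_0,AR)$,
$$
mV(y,2s)\ls m(s/R)^\beta V(y,R)\ls KA(s/R)^\beta\le1.
$$
Hence on the disc $|\zeta-e^{iy}|\le s$ we have $\varphi\le C-S\log A$. There we also have $1+|\zeta-1|/r\ls AR/r$. The mean value inequality and \eqref{eq:L2} yield
$$
|P_0(y)|^2\ls s^{-2}A^{-2S}(AR/r)^6r^2e^{-2mG(0)}\ls K^{6/\beta}A^{-4}e^{-2mG(0)}.
$$
So $P_0$ satisfies \eqref{eq:P2}. By \eqref{eq:BW},
\be\label{eq:P0}
|P_0(z)|\ls K^{3/\beta}e^{mG(z)-mG(0)}\qquad\text{for all }z.
\ee
By \eqref{eq:osc}, this is $\ls K^{3/\beta}$ for $|z|\le2r$. Cauchy's estimate now gives $|P_0(t)|\ge1/2$ for $|t|\le cRK^{-4/\beta}$.

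\emph{Step 4: damping.}
For $j\ge0$ and real $t$ with $|t|\le2^{j+1}w$, Lemma~\ref{lem:green}(a),(d) give $mG(t)\ls mV(x_0,2^{j+2}w)\ls\ell2^{j\gamma}$. By \eqref{eq:P0} and $K\le\ell$, there is a constant $C_1$ such that
$$
|P_0(t)|\le\exp(C_1\ell2^{j\gamma}),\qquad|t|\le2^{j+1}w.
$$
The normalized Dirichlet kernel $D_k(t)=(2k+1)^{-1}\sum_{|j|\le k}e^{ijt}$ satisfies $|D_k|\le1=D_k(0)$, and $|D_k(t)|\le\pi/10<1/e$ for $5/k\le|t|\le\pi$. Put
$$
Q=\prod_{j\ge0:\ 2^jw\le\pi}D_{k_j}^{\,n_j},\qquad k_j=\lceil5/(2^jw)\rceil,\qquad n_j=\lceil(C_1+1)\ell2^{j\gamma}\rceil,
$$
and let $P=P_0Q$. Because $\gamma<1$, the degree $\sum k_jn_j$ of $Q$ is $\ls\ell/w$. By \eqref{eq:degrees}, so is that of $P$. As $|Q|\le1$, \eqref{eq:P2} holds. Bernstein's inequality and \eqref{eq:degrees} give $|Q(t)|\ge1/2$ for $|t|\le cR/K$, and \eqref{eq:P1} follows.

Finally, $|P(t)|\le e^{C_1\ell}$ for $|t|\le w$, and $|P(t)|\le\exp(-2^{j\gamma})$ for $2^jw\le|t|\le2^{j+1}w$. So the integral in \eqref{eq:P3} is $\ls R(w/R)^3e^{2C_1\ell}$. By \eqref{eq:degrees}, it is at most $Re^{C\ell}$.
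\end{proof}

\subsection{Upper bounds}

By \eqref{eq:data} and the Cauchy--Schwarz inequality,
\be\label{eq:forms}
H_x^-(P)\le\int|P|^2d\tau_x\le H_x^+(P)=H_x^-(P)+2(n+1)\eps\|P\|_2^2.
\ee
If \eqref{eq:test} holds, then $\int\big(\sin^2(t/2)-\sin^2(\eta/2)\big)|P|^2d\tau_x<0$, so that $\mu(\BB(x,\eta))>0$. Thus, for \emph{every} probability measure $\mu$ consistent with the data,
\be\label{eq:sound}
\E(\eta)\subseteq\BB(\supp\mu,\eta).
\ee
The next lemma shows that points of the support pass the test.

\begin{lemma}\label{lem:pass}
Let $E$ be as in Section~\ref{sec:potential} and porous at $0$, and let $\delta$ be its equilibrium scale at $0$. There are constants $B\ge1$ and $c_1>0$ with the following property. Suppose that $B\delta\le R\le W$, that $\tau_x$ is supported in $E$, and that
\be\label{eq:growth}
\tau_x(\BB(0,r))\sim r^\alpha,\qquad c_1R\le r\le\pi.
\ee
If $L\ge L_0$ and $C_2R\le\eta\le\pi$, then $x\in\E(\eta)$. The constants $L_0$ and $C_2\geq1$ may depend on those in \eqref{eq:growth}.
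\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:kernel} with both of its points equal to $0$, and with $K=K_0$, $w=W$. Let $c_1R$ be the radius in \eqref{eq:P1}. Since $V(0,R)\gs B^\beta V(0,W)/L$, we have $\ell\ls B^{-\beta}L$. Fix $B$ so large that $P$ has degree $<n/2$ and the right side of \eqref{eq:P3} is at most $Re^{L/2}$. After multiplying $P$ by a power of $e^{it}$, we may use it in \eqref{eq:test}.

Since $(n+1)R\le2L$, the bounds \eqref{eq:P3} and \eqref{eq:noise} give
$$
(n+1)\eps\big(\|P\|_2^2+R^{-2}\|(1-e^{it})P\|_2^2\big)\ls e^{-L/4}R^\alpha.
$$
By \eqref{eq:P1}, \eqref{eq:P2} and \eqref{eq:growth},
$$
\int|P|^2d\tau_x\gs R^\alpha,\qquad
\int|1-e^{it}|^2|P|^2d\tau_x\ls R^2\int(1+|t|/R)^{-2}d\tau_x\ls R^{2+\alpha}.
$$
For large $L_0$, \eqref{eq:forms} now shows that $H_x^-(P)\gs R^\alpha$ and $H_x^+((1-e^{it})P)\ls R^{2+\alpha}$. So \eqref{eq:test} holds for $\eta\ge C_2R$.
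\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
(a) For $x\in\XX$, take $E$ from Lemma~\ref{lem:gaps}, and let $R=B\delta$. By \eqref{eq:deltasize}, $R\ls n^{-1}L^{-\theta}$, and $R\le W$ if $L_0$ is large. Lemma~\ref{lem:pass} and \eqref{eq:sound} give \eqref{eq:sandwich}.

(b) The data are exact for the empirical measure $\mu_M$, whose support lies in $\XX$. So \eqref{eq:sound} gives the second inclusion. For the first, let $0<R\le1$, and take a $c_1R/2$-net of $\XX$ with $\ls R^{-\alpha}$ points. Consider the balls centered at these points with radii $2^jc_1R/2\le\pi$, $j\ge0$. By Chernoff's bound, $\mu_M$ is within a factor $2$ of $\mu$ on all of them, except with probability
$$
\ls R^{-\alpha}\log(2/R)\exp(-cMR^\alpha).
$$
Outside this event, \eqref{eq:growth} holds for $\mu_M$ at every $x\in\XX$, with constants independent of $R$. These constants determine $C_2$, and we choose $R=\eta/C_2$. The hypotheses then ensure that $B\delta\le R\le1=W$, and that the exceptional probability is at most $p$. Lemma~\ref{lem:pass}, with the same sets $E$ as in (a), completes the proof.
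\end{proof}

From now on $\MM=\TT$, and $\omega$, $V$, $G$, $\delta$ refer to $\XX$. By Lemma~\ref{lem:gaps}, $\XX$ is porous at each of its points.

\begin{proof}[Proof of Theorem~\ref{thm:circle}, upper bounds]
Part (a) follows from \eqref{eq:sound} and Lemma~\ref{lem:pass}, with $E=\XX-x$ and $R=B\delta(x)$.

We turn to the second inclusion in (b). Let $\nu\in\N$ and $x\in\supp\nu\setminus\XX$. Let $x_0$ be a point of $\XX$ nearest to $x$, and $R=|x-x_0|$. Suppose that $R\ge B'\delta(x_0)$, where $B'\geq1$ is a constant to be chosen. Take $P$ from Proposition~\ref{prop:kernel}, with $w=\max(R,W)$. Then
$$
\int|P|^2d\nu\gs K^{-4\alpha/\beta}R^\alpha,\qquad\int|P|^2d\mu\ls K^{6/\beta}e^{-cK}R^\alpha.
$$
We fix the constant $K$ so large that $\int|P|^2d(\nu-\mu)\gs R^\alpha$.

If $R\ge W$, then $\ell=K$. Otherwise $\ell\ls K(B')^{-\beta}L$. So we can make $\ell/L$ as small as we wish by choosing $B'$ and $L_0$ large. The degree $d$ of $P$ satisfies $d\ls\ell/w\le n\ell/L$, and hence we may assume $d\le n/2$. By the definition of $\N$, \eqref{eq:P3} and \eqref{eq:noise},
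$$
\int|P|^2d(\nu-\mu)\le\eps(2d+1)\|P\|_2^2\ls\eps\ell e^{C\ell}\le\eps Le^{L/2}\le e^{-L/4}R^\alpha.
$$
This is a contradiction for large $L_0$. Therefore $|x-x_0|<B'\delta(x_0)$.

In particular, $\supp\nu\subseteq\BB(\XX,C\Delta)$. Conversely, the exact coefficients of $\mu$ are admissible data for both $\mu$ and $\nu$. Applying (a) to $\mu$ and \eqref{eq:sound} to $\nu$, we get $\XX\subseteq\BB(\supp\nu,C\Delta)$. This proves the upper bound in \eqref{eq:modulus}.
\end{proof}

\subsection{Lower bounds}

The lower bounds follow by duality from an inequality of Nikolskii type. Here $\|\cdot\|_\infty$ is the uniform norm on $\TT$.

\begin{proposition}\label{prop:nik}
Let $L\ge L_0$. Every trigonometric polynomial $T$ of degree at most $n$ satisfies
$$
\delta(x)^\alpha|T(z)|\le C_3\Big(\int|T|\,d\mu+\eps\|T\|_\infty\Big),\qquad x\in\XX,\quad|z-x|\le\delta(x),
$$
where $C_3$ depends only on $\alpha$ and $\kappa$.
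\end{proposition}

\begin{proof}
We first show that $\delta$ varies slowly:
\be\label{eq:slow}
\delta(x)/\delta(y)\ls\big(1+|x-y|/\delta(x)\big)^{1/\beta},\qquad x,y\in\XX,\quad|x-y|\le W.
\ee
We may assume $\delta(y)\le\delta(x)$. Let $A=1+|x-y|/\delta(x)$. Lemma~\ref{lem:green}(b) gives $V(x,W)\sim V(y,W)$, and then
$$
V(x,\delta(x))\sim V(y,\delta(y))\ls\Big(\frac{\delta(y)}{\delta(x)}\Big)^\beta V(y,\delta(x))\ls\Big(\frac{\delta(y)}{\delta(x)}\Big)^\beta A\,V(x,\delta(x)).
$$
This is \eqref{eq:slow}.

Let $T\ne0$, and put
$$
\Lambda=\max\Big\{\sup_{y\in\XX}\delta(y)^\alpha|T(y)|,\ \eps\|T\|_\infty\Big\}.
$$
Fix $x\in\XX$, and let $F=\delta(x)^\alpha T/\Lambda$. We claim that $\|F\|_\infty\le e^{CL}$. If $L<n$, then $\eps=n^{-\alpha}e^{-L}$ and $\|F\|_\infty\le W^\alpha/\eps=L^\alpha e^L$. If $L=n$, then $|F|\ls n^{\alpha/\beta}$ on $\XX$ by \eqref{eq:deltasize}, and the claim follows from \eqref{eq:BW}. Since $|F(z)|\le e^{n|\im z|}\|F\|_\infty$, we conclude that $\log|F(z)|\le CL$ for $|z-x|\le W$.

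By porosity, there is $s\in[W/4,W]$ such that the circle $|z-x|=s$ is at distance at least $aW$ from $\XX$. Let $m=1/V(x,\delta(x))=L/V(x,W)$. By Lemma~\ref{lem:green}(c), $mG\gs L$ on this circle. Let $U$ be as in Lemma~\ref{lem:U}, with $x_0=x$ and $R=\delta(x)$, and consider
$$
v=\log|F|-(\alpha/\beta)U-C_4mG.
$$
This function is subharmonic on $\{|z-x|<s\}\setminus\XX$. For a large constant $C_4$, we have $v\le C$ on the circle. At a boundary point $y\in\XX$ we have $|F(y)|\le(\delta(x)/\delta(y))^\alpha$, so that $\limsup v\le C$ by \eqref{eq:slow} and Lemma~\ref{lem:U}. By the maximum principle, $v\le C$ throughout.

For large $L_0$ we have $\delta(x)<s$. On $|z-x|\le\delta(x)$, both $U$ and $mG$ are at most $C$. Hence
\be\label{eq:local}
\delta(x)^\alpha|T(z)|\ls\Lambda,\qquad x\in\XX,\quad|z-x|\le\delta(x).
\ee
If $\Lambda=\eps\|T\|_\infty$, we are done. Otherwise choose $y\in\XX$ with $\delta(y)^\alpha|T(y)|\ge\Lambda/2$. By \eqref{eq:local} and Cauchy's estimate, $\delta(y)^\alpha|T|\ge\Lambda/4$ on $\BB(y,c\delta(y))$. Therefore $\int|T|\,d\mu\gs\Lambda$.
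\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}, lower bounds]
Let $x\in\XX$ and $\delta=\delta(x)$, and let $I\subseteq\BB(x,\delta)$ be any closed arc of length $a\delta/4$. Let $Y\subseteq I$ be the symmetric Cantor set with ratio $2^{-1/\alpha}$ that contains the endpoints of $I$. Let $\sigma$ be its natural measure, with total mass $\delta^\alpha$. Then $\sigma(\BB(y,r))\ls r^\alpha$ for all $y$ and $r$, and $\sigma(\BB(y,r))\gs r^\alpha$ for $y\in Y$ and $r\le2\delta$.

By Proposition~\ref{prop:nik}, real trigonometric polynomials of degree at most $n$ satisfy
$$
\Big|\int T\,d\sigma\Big|\le C_3\big(\|T\|_{L^1(\mu)}+\eps\|T\|_\infty\big).
$$
We embed them diagonally in $L^1(\mu)\times C(\TT)$ and apply the Hahn--Banach theorem. This gives a real function $f$ with $|f|\le C_3$, and a real signed measure $\xi$ of total variation at most $C_3\eps$, such that
$$
\int T\,d\sigma=\int Tf\,d\mu+\int T\,d\xi
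$$
for all these $T$. Let $b=1/(4C_3)$ and
$$
\nu_0=(1-bf)\mu+b\sigma,\qquad\nu=\nu_0/\nu_0(\TT).
$$
For $|k|\le n$, we have $|\hat\nu_0(k)-\hat\mu(k)|=b|\hat\xi(k)|\le\eps/4$. In particular $|\nu_0(\TT)-1|\le\eps/4$, and so $|\hat\nu(k)-\hat\mu(k)|\le\eps/2$.

Since $3/4\le1-bf\le5/4$, the measure $\nu$ is positive with support $\XX\cup Y$. It belongs to $\D(\alpha,\kappa_0)$ for some $\kappa_0=\kappa_0(\alpha,\kappa)$. The only case to check is the lower bound for $y\in Y$ and $r>2\delta$, and there $\BB(y,r)\supseteq\BB(x,r/2)$. Thus $\nu\in\N$.

Every point of $\BB(x,\delta)$ is an endpoint of an admissible arc $I$, which proves the first inclusion in (b). By porosity, there is $s\le\delta/2$ with $\dist(x+s,\XX)\ge a\delta/2$. The choice $I=[x+s,x+s+a\delta/4]$ proves (c), and hence the lower bound in \eqref{eq:modulus}.
\end{proof}

\subsection{Rates}

We quote two results about compact Ahlfors $\alpha$-regular sets $Z\subset\RR$. Let $\omega^p$ denote the harmonic measure of the complement of $Z$ with pole $p$.
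\begin{itemize}
\item \cite[Theorem~1.1]{CJT}: For each $0<\alpha<1/2$ there is such a set on which $\omega^\infty$ is bounded above and below by constant multiples of the $\alpha$-dimensional Hausdorff measure. For $\alpha<0.249$ this was proved in \cite{DJJ}.
\item \cite[Main Lemma~2.9]{To}: Let $1/2\le\alpha<1$ and $\Gamma\ge1$. There is $c>0$, depending only on $\alpha$, $\Gamma$ and the regularity constant, with the following property. For $x\in Z$, $0<r\le\operatorname{diam}Z$ and $p\notin Z\cup\BB(x,2r)$, there are $y\in Z\cap\BB(x,r)$ and $s\in[cr,r]$ such that the ratio of $s^{-\alpha}\omega^p(\BB(y,s))$ to $r^{-\alpha}\omega^p(\BB(x,r))$ is at least $\Gamma$ or at most $1/\Gamma$.
\end{itemize}
These results transfer to $\TT$ as follows. By porosity we may rotate $\XX$ so that $\dist(\pi,\XX)\gs1$. The M\"obius map $\zeta\mapsto i(1-\zeta)/(1+\zeta)$ sends $e^{it}$ to $\tan(t/2)$, and $\infty$ to $-i$. It therefore maps $\XX$ onto a regular set $Z$ in a bi-Lipschitz way, and carries $\omega$ to $\omega^{-i}$.

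\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(a) The upper bound is \eqref{eq:deltasize}. For the lower bound, fix $x\in\XX$. A maximal $3\Delta$-separated subset $\{y_j\}$ of $\XX\cap\BB(x,W)$ has $\gs(W/\Delta)^\alpha$ points. The balls $\BB(y_j,\delta(y_j))$ are disjoint, lie in $\BB(x,2W)$, and have $\omega$-measure $V(y_j,W)/L\sim V(x,2W)/L$. Hence $(W/\Delta)^\alpha\ls L$.

(b) Take $Z$ from \cite{CJT}, let $\XX=2\arctan Z$, and let $\mu$ be the normalized Hausdorff measure on $\XX$. By Harnack's inequality, $\omega^{-i}$ and $\omega^\infty$ are comparable. So $V(x,r)\sim r^\alpha$, and $\delta(x)\sim WL^{-1/\alpha}$ for every $x\in\XX$.

(c) Call two points of $\XX$ equivalent at level $k$ if they are joined by a chain in $\XX$ with steps at most $2^{-k}$. The equivalence classes, which we call cells, form nested partitions. By porosity, for $k$ larger than a constant, the level $k$ cell $Q$ containing $x$ satisfies
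$$
\XX\cap\BB(x,2^{-k})\subseteq Q\subseteq\BB(x,2^{-k}/a).
$$
Thus its density $d(Q)=\omega(Q)/\mu(Q)$ is $\sim2^{k\alpha}V(x,2^{-k})$.

Apply Tolsa's lemma with a large constant $\Gamma$, and with $r$ a small multiple of $2^{-k}$. It gives a constant $N$ and a cell $Q'\subseteq Q$, of level at most $k+N$, such that $d(Q')\le d(Q)/2$ or $d(Q')\ge2d(Q)$. In the second case, since $\mu(Q')\gs\mu(Q)$, the set $Q\setminus Q'$ has density at most $(1-c)d(Q)$. The density of a union of cells is an average of their densities. So in either case, some cell of level $k+N$ inside $Q$ has density at most $(1-c)d(Q)$.

Start from a level with $2^{-k}\sim W$ and iterate. The nested cells shrink to a point $y\in\XX$ at which
$$
V(y,r)\ls(r/W)^{\alpha'}V(y,W),\qquad0<r\le W,
$$
for a constant $\alpha'>\alpha$. Taking $r=\delta(y)$, we obtain $\Delta\ge\delta(y)\gs WL^{-1/\alpha'}$.
\end{proof}

\section{Conclusions}

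For detectable measures, the Rayleigh limit is a true obstruction when $\alpha\ge1$. When $0<\alpha<1$ it comes from fixing the kernel in advance, and an eigenvalue test improves on it by a power of $n$ in any compact metric space. On the circle, the attainable resolution is the equilibrium scale of the support, both with and without noise. In general metric spaces we have proved only the power gain, and we have not tried to optimize the exponent $\theta$. An exact description of the limit for individual measures on $\TT^q$, $q\ge2$, is left open.

\begin{thebibliography}{99}
\bibitem{An} V.~V. Andrievskii. On Chebyshev polynomials in the complex plane. \emph{Acta Math. Hungar.} 152 (2017), 505--524.
\bibitem{BGY} D.~Batenkov, G.~Goldman and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10 (2021).
\bibitem{BL} J.~J. Benedetto and W.~Li. Super-resolution by means of Beurling minimal extrapolation. arXiv:1601.05761.
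\bibitem{BD} J.~Bourgain and S.~Dyatlov. Spectral gaps without the pressure condition. \emph{Ann. of Math.} 187 (2018).
\bibitem{CJT} Y.~Cai, C.~Jeznach and X.~Tolsa. Failure of dimension drop for harmonic measure on Ahlfors regular flat boundaries. Preprint, arXiv:2610.15805.
\bibitem{Capon} J.~Capon. High-resolution frequency-wavenumber spectrum analysis. \emph{Proc. IEEE} 57 (1969).
\bibitem{CHKW} P.~Catala, M.~Hockmann, S.~Kunis and M.~Wageringel. Approximation and interpolation of singular measures by trigonometric polynomials. \emph{Constr. Approx.} (2024).
\bibitem{CM} A.~Cloninger and H.~N. Mhaskar. Cautious active clustering. arXiv:2008.01245.
\bibitem{DJJ} G.~David, C.~Jeznach and A.~Julia. Cantor sets with absolutely continuous harmonic measure. arXiv:2303.02055.
\bibitem{Donoho} D.~L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.} 23 (1992).
\bibitem{EKLY} B.~Eichinger, A.~Kheifets, M.~Luki\'c and P.~Yuditskii. New universality classes associated to fractals. arXiv:2607.28379.
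\bibitem{Ho} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{IT} K.~G. Ivanov and V.~Totik. Fast decreasing polynomials. \emph{Constr. Approx.} 6 (1990).
\bibitem{La1} J.~B. Lasserre. Bounding the support of a measure from its marginal moments. arXiv:1011.0138.
\bibitem{La2} J.~B. Lasserre. Connecting optimization with spectral analysis of tri-diagonal matrices. \emph{Math. Program.} (2021).
\bibitem{LS} M.~Laurent and L.~Slot. Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization. arXiv:2001.11289.
\bibitem{MT} G.~Mastroianni and V.~Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. \emph{Constr. Approx.} 16 (2000).
\bibitem{Mh} H.~N. Mhaskar. Super-resolution meets machine learning: approximation of measures. arXiv:1907.04895.
\bibitem{MO} H.~N. Mhaskar and R.~O'Dowd. A signal separation view of classification. arXiv:2509.24140.
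\bibitem{MC} V.~I. Morgenshtern and E.~J. Cand\`es. Super-resolution of positive sources: the discrete setup. \emph{SIAM J. Imaging Sci.} 9 (2016).
\bibitem{PV} D.~Pinasco and M.~V. Venuti. Optimal polynomial meshes beyond geometric boundary regularity via Green sublevels. arXiv:2608.27618.
\bibitem{Ra} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{To} X.~Tolsa. The dimension of harmonic measure on some AD-regular flat sets of fractional dimension. \emph{Int. Math. Res. Not.} (2024). Numbering as in arXiv:2301.04084.
\end{thebibliography}

\end{document}
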